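# Optimal Contraction Constants for Listwise Learning-to-Rank Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much a listwise loss can increase the Rademacher Average of a class of ranking models. Let $m$ be the list length and let $r$ be the logarithm of the ratio between the largest and smallest transformed score. The bounds of Lan, Liu, Ma and Li (2009) for ListMLE, ListNet and RankCosine grow exponentially in $r$, and the last two carry factors $m!$ and $\sqrt m$. Later bounds avoid this growth but lose logarithms of the sample size. We prove bounds for arbitrary model classes that have neither defect. For RankCosine the factor is an absolute constant. For ListMLE and ListNet with $r\le m$ it is of order
$$\frac{\sqrt{1+\log m\cdot\log(1+r/\log m)}}{\log m+r}.$$
Lower bounds on the actual generalization error show that these factors are optimal up to absolute constants.

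## 1. Introduction

In learning to rank, a scoring model is fitted to a sample of queries, each of which comes with a list of documents. Listwise algorithms such as ListMLE (Xia et al., 2008), ListNet (Cao et al., 2007) and RankCosine (Qin et al., 2008) pass the scores through a positive transformation function $\phi$ and minimize a loss defined on the whole list. Their generalization ability depends on how much complexity this loss adds to the model class. We call the factor by which it multiplies the Rademacher Average the *contraction constant*.

Lan et al. (2009) gave the first estimates of these constants. For $n$ queries their bounds have the rate $1/\sqrt n$, but they grow exponentially in the range $r$ of $\log\phi$. The bounds for ListNet and RankCosine also grow with the list length $m$. Euclidean vector contraction (Chapelle & Wu, 2010; Maurer, 2016) likewise keeps the rate and pays a power of $m$.

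A second line of work uses Lipschitz continuity in the maximum norm. For linear models, Tewari and Chaudhuri (2015) obtained a factor of order $\sqrt{\log(mn)}\log n$. General classes were treated by Lei et al. (2019), Foster and Rakhlin (2019) and Lei et al. (2023). The last of these is closest to our setting. For bounded scores its factor is of order $\log(mn)\log n$. All the factors in this line of work diverge with $n$, so they do not give a finite contraction constant.

We find the order of the best constants. First, we prove upper bounds by a chaining argument in which a model is described through documents sampled from its own top-one probabilities. Second, we construct a class on which the loss uses many scales at once, while any fixed collection of documents detects essentially one. The contributions are:

1) bounds for the three algorithms, valid for every model class and every transformation function, with no logarithm of the sample size (Theorem 2);

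2) matching lower bounds, for RankCosine at all $m$ and $r$, and for ListMLE and ListNet whenever $r\le m$ (Theorem 3);

3) the resulting dependence of ListMLE and ListNet on the list length, which changes form at $r\approx\log m$.

## 2. Query-Level Ranking Framework

We use the framework of Lan et al. (2009). A query is a pair $(z,y)$, where $z=(x_1,\dots,x_m)$ lists $m\ge2$ documents. The ground truth $y$ is a permutation, and $y(t)$ is the index of the document in position $t$. For ListNet and RankCosine it comes with relevance scores $\rho_1,\dots,\rho_m$, which may have ties.

The training set $S$ consists of $n$ independent queries from one distribution. For a model $f$ in a class $\mathcal F$ and a loss $l$, the expected and empirical risks are
$$R_l(f)=\mathbb E\,l(f;z,y),\qquad \widehat R_l(f;S)=\frac1n\sum_{i=1}^n l(f;z_i,y_i).$$
We study $\sup_{f\in\mathcal F}(R_l(f)-\widehat R_l(f;S))$. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

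## 3. Generalization Analysis of Listwise Ranking Algorithms

### 3.1. Generalization Bound through Rademacher Averages

**Definition 1.** Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. Put
$$\widehat{\mathcal R}(l\circ\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_i\,l(f;z_i,y_i).$$
For a class $\mathcal G$ of functions of one document, put
$$\mathcal R_K(\mathcal G)=\max_{x_1,\dots,x_K}\ \mathbb E_\sigma\sup_{g\in\mathcal G}\frac1K\sum_{t=1}^K\sigma_tg(x_t),$$
where the $x_t$ range over the documents of $S$, with repetition allowed.

Lan et al. use the documents at a fixed position in place of the maximum. For linear models both quantities have the same norm bound. We take the maximum, as Lei et al. (2023) do, because position-wise averages can cost a factor of order $m$ (Foster & Rakhlin, 2019, Proposition 1). The quantity in Lei et al. is $\sqrt m\,\mathcal R_{mn}$, which is at least $\mathcal R_n/\sqrt2$ by Khintchine's inequality.

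Besides symmetrization, the bounded differences inequality and basic properties of mutual information, we use four known results. Here $\xi$ is a standard Gaussian vector.

1) *Contraction* (Ledoux & Talagrand, 1991). If $\chi_t$ is $a_t$-Lipschitz, then $\mathbb E\sup_g\sum_t\sigma_t\chi_t(g(x_t))\le\mathbb E\sup_g\sum_t\sigma_ta_tg(x_t)$.

2) *Sudakov's inequality* (ibid.). If $\mathbb E\sup_{v\in T}\langle\xi,v\rangle\le w$, then $T$ is covered by at most $\exp(Cw^2/\epsilon^2)$ Euclidean balls of radius $\epsilon$.

3) *Uniform covering* (Rudelson & Vershynin, 2006, Theorem 4.4). Points $x_t$ are $\gamma$-shattered if there are numbers $s_t$ such that, for each sign vector $\sigma$, some $g$ has $\sigma_t(g(x_t)-s_t)\ge\gamma/2$ for all $t$. There is an absolute $c_0\in(0,1/2]$ with the following property. If a class of $[-1,1]$-valued functions on $K$ points $c_0$-shatters no set of more than $v$ points, where $v>0$, then it is covered by at most $\exp(Cv\log^2(8+K/v))$ maximum-norm balls of radius $1/4$.

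4) *Transportation* (Talagrand, 1996). A random vector $U$ can be coupled with $\xi$ so that $\mathbb E\|U-\xi\|^2\le2\,\mathrm{KL}(\mathrm{law}(U)\,\|\,\mathrm{law}(\xi))$.

The following standard theorem (Mohri et al., 2018, Theorem 3.3) reduces the problem to $\widehat{\mathcal R}(l\circ\mathcal F)$.

**Theorem 1.** *If $l$ takes values in $[0,1]$, then with probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F}\big(R_l(f)-\widehat R_l(f;S)\big)\le2\widehat{\mathcal R}(l\circ\mathcal F)+3\sqrt{\frac{\log(2/\delta)}{2n}}.$$

### 3.2. Rademacher Averages of the Three Algorithms

#### 3.2.1. The Listwise Losses

Let $\phi$ be continuous, positive and strictly increasing, and let the models take values in $[-H,H]$. Define
$$r=\log\frac{\phi(H)}{\phi(-H)},\qquad \Phi(s)=\log\sum_je^{s_j},\qquad p_j(s)=e^{s_j-\Phi(s)}.$$
With $s_j=\log\phi(f(x_j))$, the three losses are:

**ListMLE:** $\ \sum_{t=1}^m\Phi(s_{y(t)},\dots,s_{y(m)})-\sum_{j=1}^ms_j$.

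**ListNet:** the average of the ListMLE loss over permutations $\pi$, with weights $\prod_t\big(\phi(\rho_{\pi(t)})/\sum_{j\ge t}\phi(\rho_{\pi(j)})\big)$.

**RankCosine:** $\ \frac12-\frac12\langle\gamma,\sqrt{p(2s)}\rangle$, where $\gamma=\phi(\rho)/\|\phi(\rho)\|$ and the square root is taken coordinatewise.

Following Lan et al., we divide the first two by $m(\log m+r)$. The resulting loss $l_{\mathcal A}$ of each algorithm $\mathcal A$ lies in $[0,1]$.

#### 3.2.2. Upper Bounds on $\widehat{\mathcal R}(l_{\mathcal A}\circ\mathcal F)$

Put
$$\nu=\log\max\{m,r\},\qquad \Gamma=\sqrt{1+\nu\log(1+r/\nu)}.$$
Then
$$\tfrac12\log(1+r)\le\Gamma\le\sqrt{1+r}.\tag{1}$$
For the left inequality, let $t=\frac12\log(1+r)\le\nu$. The expression $\nu\log(1+r/\nu)$ increases with $\nu$, and $r/t\ge e^t$, so it is at least $t^2$.

**Theorem 2.** *For every class $\mathcal F$, transformation function $\phi$ and training set $S$,*
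$$\widehat{\mathcal R}(l_{\mathcal A}\circ\mathcal F)\le C\cdot C_{\mathcal A}\cdot\mathcal R_n(\log\phi\circ\mathcal F),$$
*where*
$$C_{ListMLE}=C_{ListNet}=\frac{\Gamma}{\log m+r},\qquad C_{RankCosine}=1.$$

We treat two cases together.

- In the *log-partition case*, $\mathcal G=\log\phi\circ\mathcal F$, $\ell_i=\Phi$ and $b=\max\{1,r\}$. The lists may have any common length up to $m$.
- In the *cosine case*, $\mathcal G=2\log\phi\circ\mathcal F$, $\ell_i(s)=\langle\gamma_i,\sqrt{p(s)}\rangle$ with $\|\gamma_i\|=1$, and $b=1$.

There are finitely many sign vectors, so it suffices to consider finite $\mathcal G$. We identify a document with its index $(i,j)$ and write $g_i$ for the vector of values of $g$ on query $i$. Set $A=3\sqrt n\,\mathcal R_n(\mathcal G)$. If $A=0$, all members of $\mathcal G$ agree on $S$ and there is nothing to prove, so assume $A>0$. Our aim is
$$\mathbb E\max_{g\in\mathcal G}\sum_i\xi_i\ell_i(g_i)\le\begin{cases}C\,\Gamma A\sqrt n&\text{in the log-partition case,}\\ CA\sqrt n&\text{in the cosine case.}\end{cases}\tag{2}$$

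Call $L(s)=\sum_j\chi_j(s_j)$ an *additive function*, and call $[L]=\sum_j\mathrm{Lip}(\chi_j)$ its *slope*.

**Lemma 1.** *For $K\le n$ documents and $a_t$-Lipschitz functions $\chi_t$,*
$$\mathbb E\max_g\sum_{t\le K}\sigma_t\chi_t(g(x_t))\le A\|a\|,$$
*and the same holds with Gaussian multipliers. Moreover:*

*(i) $\mathcal R_K(\mathcal G)\le A/\sqrt{\min\{K,n\}}$ for all $K$, and two members of $\mathcal G$ differ by at most $2A$ on each document;*

*(ii) $\mathbb E\max_g\sum_i\xi_iL_i(g_i)\le A(\sum_i[L_i]^2)^{1/2}$ for additive functions $L_i$.*

*Proof.* Assume $\|a\|=1$ and repeat $x_t$ exactly $\lceil na_t^2\rceil$ times. This gives at most $2n$ documents. Since $K\mathcal R_K$ is nondecreasing and subadditive in $K$, their expected maximal signed sum is at most $2n\mathcal R_n$. The sum of the signs on the copies of $x_t$ is symmetric, and its mean absolute value is at least $a_t\sqrt{n/2}$ by Khintchine's inequality. Jensen's inequality and contraction now give the bound $2\sqrt{2n}\,\mathcal R_n\le A$. For Gaussian multipliers, condition on their absolute values and use Jensen's inequality again.

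This proves (i) for $K\le n$. For $K>n$, subadditivity gives $\mathcal R_K\le2\mathcal R_n$. The largest difference on one document is $2\mathcal R_1$.

For (ii), choose a document of each query at random, with probability proportional to $\mathrm{Lip}(\chi_j)$. Up to a constant, $L_i$ is then the expectation of an $[L_i]$-Lipschitz function of the chosen score. Apply Jensen's inequality. □

From now on $g=g(\xi)$ is a maximizer in (2). For a random vector $U\in\mathbb R^n$, write $\|U\|_*^2=\frac1n\mathbb E\sum_iU_i^2$. An *approximation* is a finitely valued random tuple $L=(L_1,\dots,L_n)$ of additive functions, generated from $g$ with independent randomness. Its *error* is $\|(\ell_i(g_i)-L_i(g_i))_i\|_*$, and its *cost* is the mutual information $I(g;L)$.

Chaining with mutual information is due to Asadi et al. (2018). Liu (2026) and Zadik (2026) develop its rate–distortion and Bayesian forms. We need a step in which the approximation may still depend additively on $g$.

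**Lemma 2.** *Let $L,L'$ be approximations, independent given $g$, with errors $\epsilon,\epsilon'$ and costs $I,I'$. Then*
$$\frac1{\sqrt n}\,\mathbb E\sum_i\xi_i(L_i'-L_i)(g_i)\le A\,\big\|([L_i'-L_i])_i\big\|_*+(\epsilon+\epsilon')\sqrt{2(I+I')}.$$

*Proof.* We have $I(\xi;L,L')\le I+I'$. Apply the transportation inequality conditionally on $(L,L')$. It gives a standard Gaussian $\xi'$, independent of $(L,L')$, with $\mathbb E\|\xi-\xi'\|^2\le2(I+I')$. Bound the sum with multipliers $\xi'$ by Lemma 1(ii), and the sum with multipliers $\xi-\xi'$ by Cauchy–Schwarz. □

Define a probability measure on documents by $\mu_g(i,j)=p_j(g_i)/n$, and write $\mu F$ for the integral of $F$ against $\mu$. Given $g$, let $X_1,X_2,\dots$ be independent draws from $\mu_g$. Put $\mathcal I(K)=I(g;X_1,\dots,X_K)$.

A *replica given $Z$* is a draw $h$ from the conditional law of $g$ given $Z$, conditionally independent of $g$. Thus $(Z,g,h)$ and $(Z,h,g)$ have the same law. The next lemma is a Bayesian relative of the guarantees for maximum entropy estimation in Dudík et al. (2007).

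**Lemma 3.** *$\mathcal I(1)\le\log m$, and $\mathcal I(K)\le6A\sqrt K+2AK/\sqrt n$.*

*Proof.* The divergence of $\mu_g$ from the uniform measure is at most $\log m$, which gives the first claim.

Let $h$ be a replica given $X_1,\dots,X_t$. By convexity of the divergence,
$$I(g;X_{t+1}\mid X_1,\dots,X_t)\le\mathbb E\,\mathrm{KL}(\mu_g\|\mu_h)=\mathbb E\,\mu_g(g-h).$$
The terms $\Phi(g_i)$ and $\Phi(h_i)$ cancel here because $g$ and $h$ have the same law. For $t=0$ the right side is at most $2A$.

For $t\ge1$, let $\hat\mu$ be the empirical measure of the $t$ draws. Then $\mathbb E\mu_gg=\mathbb E\hat\mu g=\mathbb E\hat\mu h$. So the right side equals $\mathbb E(\hat\mu-\mu_g)h$, which is at most $2\mathcal R_t(\mathcal G)$ by symmetrization given $g$. Sum over $t<K$ using Lemma 1(i). □

For integers $k$ put $\eta_k=A2^{-k/2}$. Let $J_k=0$ for $k<0$, and otherwise let
$$J_k=2^{-k}\mathcal I(2^k)-2^{-k-1}\mathcal I(2^{k+1}).$$
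Subadditivity of $\mathcal I$, telescoping and Lemma 3 give
$$J_k\ge0,\qquad\sum_kJ_k\le\nu,\qquad J_k\le8\eta_k\ \text{ if }2^k\le n.\tag{3}$$
This use of a single entropy budget is familiar from correlation rounding (Raghavendra & Tan, 2012). The next lemma charges each scale $1+J_k$ per sampled document, in place of $\log m$. It is the source of the exact dependence on the list length.

**Lemma 4 (coarse scales).** *In the log-partition case, for every integer $k$ with $2^k\le n$, there is an approximation by constant functions with error at most $C\eta_k$ and cost at most $C2^k(1+J_k)$.*

*Proof.* For $k<0$, take the constants $\Phi(h_i)$ for a fixed $h\in\mathcal G$. Assume $k\ge0$. A *tangent* is a function $T_u(s)=\Phi(u)+\langle p(u),s-u\rangle$. It lies below $\Phi$ and has slope 1.

*Step 1: keeping the best tangent.* We construct $Z_k$, consisting of $X_1,\dots,X_{2^k}$ and a message with at most $\exp(C2^k)$ values. The message is a function of $g$ and these draws. From $Z_k$ we compute tangents $T_i$ and numbers $Y_i$ such that, with $w_i(g)=\Phi(g_i)-T_i(g_i)\ge0$,
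$$\|w(g)\|_*\le36\eta_k,\qquad\|(T_i(g_i)-Y_i)_i\|_*\le2\eta_k.\tag{4}$$
For $k=0$, take $T_i=T_{h_i}$ and $Y_i=\Phi(h_i)$ for a fixed $h\in\mathcal G$, and use Lemma 1(i).

Suppose (4) holds, and write $K=2^k$ and $\eta=\eta_k$. Let $\hat\mu$ be the empirical measure of the next $K$ draws. By Lemma 1 and Sudakov's inequality, $\mathcal G$ splits into at most $e^{CK}$ cells of $L_2(\hat\mu)$-diameter at most $\eta$. Let $Z'$ consist of $Z_k$, the new draws and the index of the cell of $g$. Let $h$ be a replica given $Z'$, and put
$$a_i(g,h)=\sum_jp_j(g_i)\,|g_{ij}-h_{ij}|.$$

Regard $w=w(g)$ as a function of the document $(i,j)$. Given $(g,Z_k)$, it is fixed and the new draws are independent with law $\mu_g$. We have
$$\mu_g(w|g-h|)\le\eta\,(\hat\mu w^2)^{1/2}+\max_{g'\in\mathcal G}(\mu_g-\hat\mu)(w|g-g'|).$$
By symmetrization and Lemma 1, the last term has mean at most $2\eta\|w\|_*$. Hence
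$$\frac1n\mathbb E\sum_iw_i(g)\,a_i(g,h)\le3\eta\|w\|_*.\tag{5}$$

Let $e_i=|T_i(g_i)-T_i(h_i)|$, so that $\|e\|_*\le4\eta$ by (4). Convexity of $\Phi$ gives
$$w_i(g)\le w_i(h)+a_i(g,h)+e_i,\qquad\Phi(g_i)-T_{h_i}(g_i)\le a_i(g,h)+a_i(h,g).$$
Put $w_i'=\min\{w_i(g),\ \Phi(g_i)-T_{h_i}(g_i)\}$. Then
$$\begin{aligned}(w_i')^2&\le w_i'\min\{w_i(g),w_i(h)\}+w_i'\,(a_i(g,h)+e_i)\\&\le2w_i(g)a_i(g,h)+w_i(h)a_i(h,g)+w_i(g)e_i.\end{aligned}$$
By (5) and the symmetry between $g$ and $h$,
$$\|w'\|_*^2\le13\eta\|w\|_*\le(22\eta)^2.$$
Since $h$ is independent of $g$ given $Z'$, we can replace it by a function of $Z'$ without increasing $\|w'\|_*$.

By Lemma 1(ii) and Sudakov's inequality, a message with $e^{CK}$ values specifies both $(T_i(g_i))_i$ and $(T_{h_i}(g_i))_i$ to Euclidean accuracy $\eta\sqrt n$. Append it to $Z'$ to form $Z_{k+1}$. For each $i$, keep the tangent with the larger estimate, and let $Y_i$ be that estimate. The two norms in (4) are now at most $24\eta\le36\eta_{k+1}$ and $\sqrt2\,\eta=2\eta_{k+1}$. The message lengths form a geometric series, which completes the induction.

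*Step 2: reducing the cost.* Write $Z=Z_k$ and $K=2^k$. By (4), $Y(Z)$ is within $38\eta_k$ of $(\Phi(g_i))_i$ in $\|\cdot\|_*$. Draw a replica $\tilde g$ given $Z$, and generate $\tilde Z$ from $\tilde g$ by the same rule, with fresh draws. Our approximation is $Y(\tilde Z)$. The triangle inequality through $Y(Z)$ and $(\Phi(\tilde g_i))_i$ bounds its error by $114\eta_k$.

The variables $g\to Z\to\tilde Z$ form a Markov chain, and $Z,\tilde Z$ are independent and identically distributed given $\tilde g$. Therefore
$$\begin{aligned}I(g;\tilde Z)&\le I(Z;\tilde Z)=I(\tilde g;Z)+I(\tilde g;\tilde Z)-I(\tilde g;Z,\tilde Z)\\&\le2\mathcal I(K)+CK-\mathcal I(2K)=K(2J_k+C).\qquad\square\end{aligned}$$

Using Lemma 4 at every scale would lose a factor $\log n$. At fine scales we use smoothness instead. Put
$$\omega(t)=\min\{t^4,t^2,b^2\},\qquad E(s,h)^2=\sum_j(p_j(s)+p_j(h))\,\omega(s_j-h_j),\qquad C_1=2/c_0.$$

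**Lemma 5 (fine scales).** *Let $C_1A/\sqrt n\le\eta\le b$ and $\lambda=\log(eb/\eta)$. There is a random $h\in\mathcal G$, generated from $g$, with*
$$\|(E(g_i,h_i))_i\|_*\le C\eta,\qquad I(g;h)\le CA^2\lambda^3/\eta.$$

*Proof.* If $\eta\ge A$, an independent copy of $g$ works by Lemma 1(i). Assume $\eta<A$.

We first show that, on any $K$ documents and for $\tau\ge\eta$, the class splits into $N(\tau,K)$ cells of maximum-norm diameter at most $\tau$, where
$$\log N(\tau,K)\le C(A/\tau)^2\log^2(8+K\tau^2/A^2).\tag{6}$$
As in Srebro et al. (2010), if $v$ documents are $2c_0\tau$-shattered then $\mathcal R_v\ge c_0\tau>A/\sqrt n$. Lemma 1(i) then gives $v\le(A/c_0\tau)^2$. Take a cell of diameter at most $2\tau$, subtract one of its members and divide by $2\tau$. Uniform covering splits it into cells of diameter at most $\tau$, whose number obeys (6). Apply this at the scales $2^l\tau$, from the diameter of $\mathcal G$ downward. The bounds sum to (6).

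Let $\epsilon=\max\{\eta,\sqrt\eta\}$ and $K=\lceil A^2\lambda^3/\eta^2\rceil$. For $\tau\le b$ and at most $2K$ documents, the logarithm on the right of (6) is at most $C\lambda$. Let $h$ be a replica given $X_1,\dots,X_K$ and the cell of $g$ at diameter $\epsilon$ on these documents. Since $\epsilon^2\ge\eta\ge A/\sqrt n$, Lemma 3 and (6) give
$$I(g;h)\le\mathcal I(K)+CA^2\lambda^2/\epsilon^2\le CA^2\lambda^3/\eta.$$

For the error we use the double sampling argument of Vapnik and Chervonenkis (1971). Condition on $g$ and fix $2\epsilon\le\tau\le b$. Let $Q_\tau$ be the largest value of $\mu_g(|g'-g|>\tau)$ among those $g'\in\mathcal G$ that are within $\tau/2$ of $g$ on the draws. The replica is one such $g'$.

Suppose $Q_\tau>u\ge8/K$. By Chebyshev's inequality, with probability at least $1/2$ a maximizing $g'$ differs from $g$ by more than $\tau$ on at least $uK/2$ of $K$ further draws. Partition $\mathcal G$ at diameter $\tau/2$ on all $2K$ draws, and swap paired draws at random. For each cell, mark the draws where some member differs from $g$ by more than $\tau$. On a marked draw, every member differs from $g$ by more than $\tau/2$. So the cell can contain such a $g'$ only if it has at least $uK/2$ marks and all of them fall in the second sample. Hence
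$$\Pr(Q_\tau>u)\le2N(\tau/2,2K)\,2^{-uK/2}.$$
Also $Q_\tau=0$ when $\tau\ge2A$. Integrating in $u$ gives
$$\mathbb EQ_\tau\le\frac{CA^2\lambda^2}{K\tau^2}\le\frac{C\eta^2}{\lambda\tau^2}.$$

Finally, $\omega(2\epsilon)\le16\eta^2$ and $\omega$ is constant beyond $b$. Therefore
$$\mathbb E\,\mu_g\omega(g-h)\le16\eta^2+\frac{C\eta^2}{\lambda}\int_\eta^b\frac{\omega'(\tau)}{\tau^2}\,d\tau\le C\eta^2.$$
By symmetry the same bound holds with $\mu_h$ in place of $\mu_g$. □

**Lemma 6.** *For each loss $\ell=\ell_i$ and each score vector $h$ there is an additive function $L_h$ with $[L_h]\le1$ such that*
$$|\ell(s)-L_h(s)|\le CE(s,h),\qquad[L_s-L_h]\le C\sqrt{E(s,h)}.$$
*In the log-partition case we assume $\|s-h\|_\infty\le b$, as holds for members of $\mathcal G$.*

*Proof.* Write $E=E(s,h)$, $\Delta=s-h$, $p=p(s)$, $q=p(h)$, $u=\sqrt p$ and $v=\sqrt q$. Put
$$V=\sum_j(p_j+q_j)\min\{\Delta_j^2,1\},\qquad\bar\Delta=\sum_jq_j\sin\Delta_j,\qquad\tilde u_j=v_j\big(1+\tfrac12\sin\Delta_j-\tfrac12\bar\Delta\big).$$
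By Cauchy–Schwarz, $\bar\Delta^2\le V\le\sqrt2E$. We claim that
$$\|u-\tilde u\|\le CE,\qquad\tfrac12\|p-q\|_1\le\|u-v\|\le C\sqrt E.\tag{7}$$

This is immediate if $E\ge1/2$, so assume $E<1/2$. The set $B=\{j:|\Delta_j|>1\}$ has $p(B)+q(B)\le E^2$. Write $p_j=q_je^{\Delta_j}/\kappa$, so that $\kappa(1-p(B))=\sum_{j\notin B}q_je^{\Delta_j}$. It follows that $\kappa\in[1/4,4]$ and $\kappa=1+\bar\Delta+O(E)$. Thus $\kappa^{-1/2}=1-\bar\Delta/2+O(E)$.

For $j\notin B$ we obtain $u_j=v_je^{\Delta_j/2}\kappa^{-1/2}=\tilde u_j+v_j\,O(\Delta_j^2+E)$. For $j\in B$ we have $(u_j-\tilde u_j)^2\le2p_j+8q_j$. Summing squares proves the first part of (7). The rest follows from $\|\tilde u-v\|^2\le V/4$ and Cauchy–Schwarz.

In the log-partition case take $L_h=T_h$. Then $[L_s-L_h]=\|p-q\|_1$. Splitting the sum at $|\Delta_j|=1$ gives
$$0\le\Phi(s)-T_h(s)\le\langle p-q,\Delta\rangle\le\|u-v\|\sqrt{2V}+\sqrt2E\le CE.$$

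In the cosine case take
$$L_h(s)=\langle\gamma,\tilde u\rangle=\ell(h)+\sum_j\alpha_j(h)\sin(s_j-h_j),\qquad\alpha_j(h)=\tfrac12(\gamma_jv_j-\ell(h)q_j).$$
Then $[L_h]=\|\alpha(h)\|_1\le1$, and (7) bounds the remainder. Moreover,
$$[L_s-L_h]\le\|\alpha(s)-\alpha(h)\|_1+2\sum_j|\alpha_j(h)|\min\{1,|\Delta_j|\}\le2\|u-v\|+2\sqrt V\le C\sqrt E.\qquad\square$$

*Proof of Theorem 2.* We first prove (2). Let $k_0$ be the largest integer with $\eta_{k_0}\ge b$. Let $k_1$ be the largest integer with $\eta_{k_1}\ge C_1A/\sqrt n$, and raise it to $k_0$ if it is smaller. Put $\eta^\circ=(\log(eb))^{-3}$. For $k_0\le k\le k_1$ choose approximations $L^k$, independent given $g$, as follows.

- At $k=k_0$, use $(L_{h_i})_i$ for a fixed $h\in\mathcal G$. This has cost 0.
- At a *coarse* level, where $k>k_0$ and $\eta_k>\eta^\circ$, use Lemma 4. The cosine case has no coarse levels.
- At the remaining *fine* levels, use $(L_{h_i})_i$ with $h$ from Lemma 5 at $\eta=\eta_k$.

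Each $L^k$ has error at most $C\eta_k$. Write $\ell_i$ as the sum of $L^{k_0}_i$, the increments $L_i^{k+1}-L_i^k$, and $\ell_i-L_i^{k_1}$. The first part contributes at most $A\sqrt n$ to (2), by Lemma 1(ii). The last contributes at most $Cn\eta_{k_1}\le CA\sqrt n$, by Cauchy–Schwarz.

Apply Lemma 2 to the increments. The slope term is zero between two coarse levels. Between two fine levels it is at most $CA\sqrt{\eta_k}$, as we see by comparing both with $L_{g_i}$ in Lemma 6. There are at most two other increments, and each has slope term at most $2A$. So the left side of (2) is at most
$$CA\sqrt n\Big(1+\sum_{k\text{ fine}}\sqrt{\eta_k}\,\log^{3/2}\frac{eb}{\eta_k}+\sum_{k\text{ coarse}}\big(1+\sqrt{J_k}\big)\Big).$$

At fine levels, $\log(eb/\eta_k)\le4\log(eb)\,(1+\log(\eta^\circ/\eta_k))$. The first sum is therefore at most $C$, which settles the cosine case.

There are at most $C\log(eb)\le C\Gamma$ coarse levels, by (1). By (3), those with $\eta_k\le\nu$ have $\sum\sqrt{J_k}\le C\sqrt{\min\{b,\nu\}}\le C\Gamma$. At most $C\log(1+b/\nu)$ levels satisfy $\nu<\eta_k<b$. For these, (3) and Cauchy–Schwarz give $\sum\sqrt{J_k}\le C\sqrt{\nu\log(1+b/\nu)}\le C\Gamma$. This proves (2).

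A Rademacher Average is at most $\sqrt{\pi/2}$ times the corresponding Gaussian average, so the cosine case gives the bound for RankCosine. The ListMLE loss is a sum of $m$ log-partition terms and an additive function of slope $m$. Apply (2) and Lemma 1(ii), and divide by $m(\log m+r)$. The result holds for every choice of ground-truth permutations. The ListNet weights do not depend on $f$, so Jensen's inequality gives the same bound for ListNet. □

#### 3.2.3. Matching Lower Bounds

For ListNet and RankCosine we now assume that $\log\phi$ is unbounded on the interval from which relevance scores may be chosen. The linear, exponential and sigmoid functions all have this property.

**Theorem 3.** *Fix $m\ge2$, $\phi$ and $H>0$. For ListMLE and ListNet assume $r\le m$. For each of the three algorithms there are a finite class $\mathcal F$ with values in $[-H,H]$ and a query distribution such that, for all sufficiently large $n$,*
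$$\mathbb E\sup_{f\in\mathcal F}\big(R_{l_{\mathcal A}}(f)-\widehat R_{l_{\mathcal A}}(f;S)\big)\ge c\cdot C_{\mathcal A}\cdot\sup_S\mathcal R_n(\log\phi\circ\mathcal F)>0.$$

The left side is at most $2\mathbb E\widehat{\mathcal R}(l_{\mathcal A}\circ\mathcal F)$. Hence the constants in Theorem 2 are optimal in this range.

*Proof.* Up to an additive constant, every class $\mathcal G$ with values in $[0,r]$ has the form $\log\phi\circ\mathcal F$. We construct $\mathcal G$.

*Step 1: two models.* Let $r_0=\min\{r,1\}$ and $k=\lfloor m/2\rfloor$. Every list contains $k$ copies of a document $x^*$ and $m-k$ copies of another. Let $\mathcal G=\{0,\ r_0\mathbf 1_{x^*}\}$, so that $\mathcal R_n\le r_0/\sqrt n$. The ground truth puts the copies of $x^*$ first or last, with equal probability.

The zero model has the same loss on both outcomes. If the two losses of the other model differ by $\Delta$, the expected supremum is at least $c\Delta/\sqrt n$, by Khintchine's inequality.

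For unnormalized ListMLE, every suffix term is at least as large when the copies come last. The $k$ shortest suffix terms are larger by exactly $r_0$, so $\Delta\ge mr_0/3$. ListNet approaches ListMLE as the gaps between the values $\log\phi(\rho_j)$ grow. For RankCosine, let $\gamma$ approach the uniform unit vector on the first $k$ positions. The limiting difference is at least $\frac12\sqrt{k/m}\,(1-e^{-r_0})\ge cr_0$.

This proves the theorem for RankCosine. It also covers the other two algorithms when $\min\{r,\log m\}<20$, since $\Gamma\le C$ there.

*Step 2: a class with many scales.* Now let $r\ge20$ and $\nu=\log m\ge20$. Put
$$\Lambda=\max\big\{1,\lfloor\tfrac15\log(r/\nu)\rfloor\big\},\qquad D=\Big\lfloor\frac{\min\{\nu,r/4\}}{5\Lambda}\Big\rfloor,\qquad\beta=64^D.$$
Considering $\Lambda=1$ and $\Lambda\ge2$ separately, and using $r\le m$, we get
$$D\ge1,\qquad5\Lambda D\le\min\{\nu,r4^{-\Lambda}\},\qquad\Lambda\sqrt D\ge c\Gamma.\tag{8}$$

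For a large integer $d$ and $1\le k\le\Lambda$, let $\epsilon_k=r4^{-k}$ and $d_k=d16^k$. Thus $\epsilon_k\sqrt{d_k}=r\sqrt d$. A *type* is a vector $a=(a_1,\dots,a_\Lambda)$ with $a_k\in\{1,\dots,d_kD\}$. Let $N$ be the number of types. A *slot* is a pair $(a,j)$ with $1\le j\le\beta$.

For each $u\in U_k=\{0,1\}^{d_kD}$ we choose labels $\kappa_u(a)\in\{1,\dots,\beta\}$, and say that $u$ *hits* the slots $(a,\kappa_u(a))$. With $T=\lceil9\log_2(N\beta)\rceil$, we require the following.

> (P) For each $k$ and each set of at most $8d_kD$ slots, fewer than $T$ members of $U_k$ hit $2d_k$ or more of its slots.

Such labels exist by the random coding argument for list decoding (Elias, 1991). Choose them independently and uniformly. A given $u$ hits $2d_k$ slots of a given set with probability at most
$$\binom{8d_kD}{2d_k}\beta^{-2d_k}\le(4eD/\beta)^{2d_k}\le4^{-d_kD}.$$
So some $T$ members of $U_k$ do so with probability at most $2^{-d_kDT}$. There are at most $(N\beta)^{8d_kD}$ nonempty sets, and a union bound proves (P) for each $k$. Since $N$ is polynomial in $d$, we can fix $d$ so large that $N\beta T\le e^d$.

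The documents are the pairs $(a,v)$ with $v\in\{1,\dots,\beta\}^\Lambda$, together with a null document whose score is always 0. Let $\mathcal G_k$ consist of the functions
$$g(a,v)=\sum_{l=k}^\Lambda\epsilon_l\,(1+u_l(a_l))\prod_{j=k}^l\mathbf 1\{v_j=\kappa_{u_j}(a)\},\qquad u_l\in U_l.$$
Their values lie in $[0,3\epsilon_k]$. We take $\mathcal G=\mathcal G_1$.

*Step 3: the class has a small Rademacher Average.* Let $M_k$ be the supremum of $K^{-1/2}\,\mathbb E\max_{g\in\mathcal G_k}\sum_{t\le K}\sigma_tg(x_t)$ over all $K$ and all documents, and let $M_{\Lambda+1}=0$.

Fix $K$ documents, which we may take to be non-null. Assign $(a,v)$ to the slot $(a,v_k)$. Fix $u_k=u$ and consider any $K'$ of the documents lying in slots hit by $u$. On them, $g$ is a fixed function plus a member of $\mathcal G_{k+1}$. Their maximal signed sum therefore has mean at most $M_{k+1}\sqrt{K'}$. By bounded differences, it is subgaussian about its mean with variance proxy $9\epsilon_k^2K'$.

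Sort the slots by decreasing number of documents, and cut them into consecutive groups of $8d_kD$. Call $u$ *exceptional* if it hits at least $2d_k$ slots of some group. By (P), at most $e^d$ values of $u$ are exceptional. The expected maximum over them is at most
$$(M_{k+1}+3\epsilon_k\sqrt{2d})\sqrt K.\tag{9}$$

For the other values of $u$, consider the first group separately. For a slot $s$ with $K_s$ documents, let $\zeta_s=\max_{g\in\mathcal G_k}|\sum_{t\in s}\sigma_tg(x_t)|$. Within the slot, the $l$-th term of $g$ is a constant of size at most $2\epsilon_l$ on one part of the partition by $(v_k,\dots,v_l)$, and it is zero elsewhere. Bounding the largest squared signed sum over the parts by the sum of the squares gives
$$(\mathbb E\zeta_s^2)^{1/2}\le\sum_{l\ge k}2\epsilon_l\sqrt{K_s}\le3\epsilon_k\sqrt{K_s}.$$
The first group contributes at most $(2d_k\sum_s\zeta_s^2)^{1/2}$, whose mean is at most $3r\sqrt{2dK}$.

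Each slot of a later group holds no more documents than the average slot of the preceding group. So the later slots hit by $u$ hold at most $K/(4D)$ documents. Maximizing their contribution over at most $2^{d_kD}$ values of $u$ gives a mean of at most $\frac12M_{k+1}\sqrt K+3r\sqrt{dK}$. The expected maximum over non-exceptional $u$ is thus at most
$$\big(\tfrac12M_{k+1}+8r\sqrt d\big)\sqrt K.\tag{10}$$

Each of the two maxima has standard deviation at most $3\epsilon_k\sqrt K$. Combining (9) and (10),
$$M_k\le\max\{M_{k+1},\,16r\sqrt d\}+11\epsilon_k\sqrt d.$$
Since $\sum_k\epsilon_k\le r/3$, we conclude that for every $S$,
$$\mathcal R_n(\mathcal G)\le20r\sqrt{d/n}.\tag{11}$$

*Step 4: the loss uses every scale.* Draw the type $a$ uniformly. Its list contains $m_0=\lfloor m/\beta^\Lambda\rfloor$ copies of each $(a,v)$ and is filled with null documents. By (8), $m_0\ge1$ and $m_0e^{\epsilon_\Lambda}\ge m$. For ListMLE draw the ground truth uniformly. For ListNet use equal relevance scores.

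In both cases the unnormalized loss, averaged over the ground truth, is symmetric in the scores. It is therefore a function $F(\theta)$ of the bits $\theta_k=u_k(a_k)$.

Raising $\theta_k$ continuously from 0 to 1 raises at most $m/64$ scores by $\epsilon_k$. These include the $m_0$ highest scores, which exceed all others by at least $\epsilon_\Lambda$. In a suffix containing $j$ of the highest scores, their total top-one probability is at least $j/(j+m_0)\ge j/(2m_0)$. For a random suffix of length $t$, the last quantity has mean $t/(2m)$. Differentiating the loss and summing over $t$ gives
$$F(\theta)|_{\theta_k=1}-F(\theta)|_{\theta_k=0}\ge\Big(\frac m4-\frac m{64}\Big)\epsilon_k\ge\frac{m\epsilon_k}5.\tag{12}$$

Let $n_{k,j}$ count the training queries with $a_k=j$. Set $u_k(j)=1$ exactly when $n_{k,j}<n/(d_kD)$. The bits $\theta_k$ are independent across $k$, both for a fresh query and for any fixed training query. The probability that $\theta_k=1$ is larger for the fresh query by
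$$\frac{d_kD}{2n}\,\mathbb E\Big|n_{k,1}-\frac n{d_kD}\Big|\ge c\sqrt{\frac{d_kD}n}.$$
The inequality holds for $n\ge d_\Lambda D$, by Hölder's inequality and the second and fourth moments of the binomial distribution.

Change the laws of the bits one at a time and use (12). For this choice of model, the expected difference between the two normalized risks is at least
$$\frac c{\log m+r}\sum_k\epsilon_k\sqrt{\frac{d_kD}n}=\frac{c\,\Lambda\sqrt D}{\log m+r}\cdot r\sqrt{\frac dn}.$$
Together with (8) and (11), this proves the theorem. □

### 3.3. Discussion

By Theorems 1 and 2, with probability at least $1-\delta$,
$$\sup_{f\in\mathcal F}\big(R_{l_{\mathcal A}}(f)-\widehat R_{l_{\mathcal A}}(f;S)\big)\le C\cdot C_{\mathcal A}\cdot\mathcal R_n(\log\phi\circ\mathcal F)+3\sqrt{\frac{\log(2/\delta)}{2n}}.$$
For differentiable $\phi$, contraction gives $\mathcal R_n(\log\phi\circ\mathcal F)\le\sup_{[-H,H]}(\phi'/\phi)\,\mathcal R_n(\mathcal F)$. Any worst-case Rademacher bound for kernel models, tree ensembles or neural networks therefore transfers to the three algorithms at the same rate in $n$.

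#### 3.3.1. Comparison of the Algorithms

- *ListNet and ListMLE have the same contraction constant.* For $r\le m$ this holds up to an absolute factor. The ratio $m!$ between their earlier bounds came from the method of proof.

- *The constant of RankCosine depends on neither the list length nor the score range.* Its upper bound does not use boundedness of the scores at all.

- *For ListMLE and ListNet there are two regimes.* When $r\le\log m$, $\Gamma$ is of order $\sqrt{1+r}$, and the list length enters only through the normalization. When $\log m\le r\le m$, it is of order $\sqrt{\log m\cdot\log(2r/\log m)}$, which reaches $\log m$ at $r=m$. In particular, no bound with $\sqrt{\log m}$ in place of $\Gamma$ holds for all model classes.

#### 3.3.2. Comparison of the Transformation Functions

Consider linear models with $\|w\|\le B$ and $\|x\|\le M$, so that $H=BM$. For all three usual transformation functions,
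$$\mathcal R_n(\log\phi\circ\mathcal F)\le r/\sqrt n.$$
For $\phi(t)=e^{at}$ and $\phi(t)=1/(1+e^{-at})$, the function $\log\phi$ is $a$-Lipschitz, and $r$ equals $2aBM$ and $aBM$ respectively. For $\phi(t)=at+a_0$, put $\vartheta=aBM/a_0<1$ and expand $\log(1+\vartheta t)$ in powers of $t=\langle w,x\rangle/BM$. Each power is an inner product of tensors of norm at most 1, so its Rademacher Average is at most $1/\sqrt n$. The absolute values of the coefficients sum to $\log\frac1{1-\vartheta}\le r$.

Table 1 lists the resulting bounds.

*Table 1.* Bounds on $\sqrt n\,\widehat{\mathcal R}(l_{\mathcal A}\circ\mathcal F)$ for linear models, up to absolute constants. Here $P=e^r-1$ for linear $\phi$, and $P=re^r$ for exponential and sigmoid $\phi$ (using $\sup\phi'=a/4$ for the sigmoid).

| Algorithm | Lan et al. (2009) | Theorem 2 |
|---|---|---|
| ListMLE | $P/(\log m+r)$ | $r\Gamma/(\log m+r)$ |
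| ListNet | $m!\,P/(\log m+r)$ | $r\Gamma/(\log m+r)$ |
| RankCosine | $\sqrt m\,P$ | $r$ |

- *The dependence on the score range is polynomial.* By (1), $r\Gamma\le r\sqrt{1+r}$, whereas $P$ is exponential in $r$.

- *At equal $r$, the three transformation functions have the same guarantee.* These bounds give no reason to prefer the linear one.

## 4. Conclusions and Future Work

We have bounded the Rademacher Averages of ListMLE, ListNet and RankCosine by that of the underlying scoring class, for arbitrary models and without logarithms of the sample size. The findings are: (1) the optimal constant for RankCosine is of order one; (2) for $r\le m$, the optimal constant for both ListMLE and ListNet is of order $\Gamma/(\log m+r)$; (3) both orders are attained by the generalization error itself.

Optimality here is over all model classes, and a particular class may admit a smaller constant. We have not optimized the absolute constants. When $r>m$, so that transformed scores can differ by a factor above $e^m$, Theorem 2 still holds, but we have no matching lower bound for ListMLE and ListNet. That range remains open.
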